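\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\mbf}{\boldsymbol}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\trans}{^{\mathrm T}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{\Large\bf The asymptotic price of matching the best monotone weight in factorial survival designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A weighted log-rank test is powerful only if its weight suits the alternative. We determine what it costs to compete with the best of all monotone weights, a class that covers proportional, early, late and crossing effects. For a single contrast of cumulative hazards in a factorial design with independent, group-specific right censoring, let $\delta^*$ be the largest non-centrality parameter over these weights. We assume that the information grows linearly in the sample size $n$ and that the relative effect is bounded, but we impose no shape or smoothness on the hazards. We construct a test whose power is asymptotically at least $\Phi\{\delta^*/(C_*\sqrt{\log n})-z_\alpha\}$, where $C_*=3.53\ldots$ is explicit, and prove that no test of asymptotic level $\alpha$ has a better guarantee. Apart from two safeguards of vanishing level, the test is a quadratic form in which the inverse correlation matrix of the Wald-type statistic is replaced by the power $-2/3$. Its permutation version has the same guarantee and is finitely exact under exchangeability. For hypotheses of higher rank and comparable groups, the same constant is sharp in the limit of small error probabilities.
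\end{abstract}

\section{Introduction}\label{sec:intro}
The investigators of a large ovarian cancer screening trial named as its main limitation that they had not foreseen a late effect, and had therefore not planned a suitably weighted log-rank test (Jacobs et al., 2016). Their difficulty is a general one. Delayed effects call for increasing weights, waning effects for decreasing weights, and crossing hazards for weights that change sign at the right time. The choice has to be made before any of this is known.

The usual remedy is to combine weights. One may average them in a maximin fashion (Gastwirth, 1985), take the largest of the resulting statistics (Kosorok and Lin, 1999; Lin et al., 2020), or join them in a Wald-type statistic (Brendel et al., 2014; Ditzhaus and Friedrich, 2020). The CASANOVA of Ditzhaus, Janssen and Pauly (2020) carries the last approach over to factorial designs and calibrates it by permutation. Kernel tests use a whole Hilbert ball of weights and are consistent against very general alternatives (Fern\'andez and Rivera, 2021; Ditzhaus, Fern\'andez and Rivera, 2022). Optimality results for combination tests concern local alternatives generated by the chosen weights, see Ditzhaus and Pauly (2019). Some loss is unavoidable once infinitely many directions are allowed (Janssen, 2000). This leaves open two basic questions: how large must the loss be, relative to a statistician who knows the right weight, and which way of combining weights makes it smallest?

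We answer both questions asymptotically for the class of all monotone weights and any single contrast. This covers the two-sample problem and every main or interaction effect in a design with two-level factors. The restriction to monotone functions applies to the competing weights only. The hazards may cross arbitrarily often. Let $\delta^*$ be the non-centrality parameter of the best monotone weight, and put
\begin{equation}\label{eq:Cstar}
C_*=\Bigl\{\frac{\Gamma(1/6)}{\sqrt\pi\,\Gamma(2/3)}\Bigr\}^{3/2}=3.53\ldots
\end{equation}
If the information is of order $n$ and the relative effect is bounded (Assumption~\ref{ass:main}), we obtain
\begin{enumerate}
\item[(a)] an explicit test of asymptotic level $\alpha$ with power at least $\Phi\{\delta^*/(C_*\sqrt{\log n})-z_\alpha\}-o(1)$, uniformly in the survival and censoring distributions;
\item[(b)] a matching bound for all tests, even those that know the censoring distributions;
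\item[(c)] a permutation version with the same power bound, which is asymptotically valid under unequal censoring and finitely exact under exchangeability;
\item[(d)] an extension to contrast matrices of any rank, for groups with comparable hazards and risk sets, in which $C_*$ is sharp as the error probabilities become small.
\end{enumerate}
Here $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. The optimal combination has an unfamiliar form. For standardized statistics $\mbf Z$ with correlation matrix $\mbf R$, the common choices are the Wald-type form $\mbf Z\trans\mbf R^{-1}\mbf Z$ and the ANOVA-type form $\mbf Z\trans\mbf Z$ (Brunner et al., 1997). We use $\mbf Z\trans\mbf R^{-2/3}\mbf Z$, applied to a growing family of step weights.

The closest mathematical result that we know is due to Wei, Wainwright and Guntuboyina (2019). They show that a Gaussian mean vector in $\R^n$ which is known to be monotone becomes detectable when its squared norm is of order $\sqrt{\log n}$. In our problem the signal need not be monotone, and it is measured by its largest inner product with a normalized monotone weight. We show that the order $\sqrt{\log n}$ is attainable over this much larger class, and we find the exact power bound under censoring. Matching a quadratic test with a least favourable product prior is the method of Ermakov (1990) and Ingster and Suslina (2003), see also Comminges and Dalalyan (2013) for separation by a quadratic functional. Our separation $\delta^*$ is not a quadratic functional. The additional ingredient is an entrywise inequality between $\mbf R^{2/3}$ and $\mbf R$, which reduces all monotone weights to single steps without loss in the constant.

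Section~\ref{sec:setup} describes the model and the benchmark. Section~\ref{sec:asy} contains the test, its power and its optimality. The permutation version follows in Section~\ref{sec:perm}, and limitations are discussed in Section~\ref{sec:outlook}. All proofs are in the appendix.

\section{The set-up}\label{sec:setup}
There are $k\ge2$ groups, for instance the cells of a factorial design, with sizes $n_1,\ldots,n_k$ and $n=\sum_jn_j$. The survival times $T_{ji}\sim F_j$ and censoring times $C_{ji}\sim G_j$ are positive and mutually independent, with continuous distribution functions. We observe $\min(T_{ji},C_{ji})$ and whether it is censored. Let $A_j=-\log(1-F_j)$. For a fixed contrast $\mbf c\in\R^k$ with $\sum_jc_j=0$ and $\max_j|c_j|=1$, we test
\[
\mathcal H_0:\ \sum_{j=1}^kc_jA_j=0 .
\]
For example, $\mbf c=(1,-1)\trans$ gives the two-sample problem, and $\mbf c=(1,-1,-1,1)\trans$ gives the hypothesis of no interaction in a $2\times2$ design.

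Write $N_j$ for the process counting the observed events in group $j$, $Y_j$ for the number at risk and $\widehat A_j$ for the Nelson--Aalen estimator. Put $y_j=E(Y_j)=n_j(1-F_j)(1-G_j)$ and
\[
\widehat K=\Bigl(\sum_{j=1}^k\frac1{Y_j}\Bigr)^{-1},\qquad K=\Bigl(\sum_{j=1}^k\frac1{y_j}\Bigr)^{-1}.
\]
These functions, and all integrands containing them as a factor, are set to zero when a denominator vanishes. For $k=2$, $\widehat K$ is the log-rank factor $Y_1Y_2/(Y_1+Y_2)$. For $k>2$ we use this harmonic extension in place of the product extension of Ditzhaus et al.\ (2020), because it has the order of the smallest risk set. For a time interval $J$ define
\begin{align*}
U(J)&=\sum_jc_j\int_J\widehat K\dd\widehat A_j, & \widehat v(J)&=\sum_jc_j^2\int_J\frac{\widehat K^2}{Y_j}\dd\widehat A_j,\\
\mu(J)&=\sum_jc_j\int_JK\dd A_j, & v(J)&=\sum_jc_j^2\int_J\frac{K^2}{y_j}\dd A_j .
\end{align*}
We call $V=v(0,\infty)$ the total information, and we write $\widehat V=\widehat v(0,\infty)$.

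The studentized statistic with weight $w$ is $(\int w\dd U)^2/\int w^2\dd\widehat v$. Its non-centrality parameter, which governs its local power and the usual sample size formula, is
\[
\delta(w)=\frac{(\int w\dd\mu)^2}{\|w\|^2},\qquad \|w\|^2=\int w^2\dd v .
\]
Our benchmark is
\[
\delta^*=\sup\{\delta(w):\ w\text{ bounded and monotone},\ \|w\|>0\}.
\]
The weight in this supremum may depend on $n$ and on all unknown distributions. The class contains the log-rank weight, all step weights, and the weights $F^r$, $(1-F)^r$ and $a-F$ for every distribution function $F$, $r>0$ and $a\in\R$. In particular, it contains every linear combination of the weights $1$ and $1-2F$ recommended for the CASANOVA.

Throughout, $k$ and $\mbf c$ are fixed, while $n_j$, $F_j$ and $G_j$ may change arbitrarily with $n$. Our limit statements are therefore uniform over the following class.

\begin{assumption}\label{ass:main}
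There are constants $\varepsilon,B>0$ such that $V\ge\varepsilon n$ and $|\mu(J)|\le Bv(J)$ for all intervals $J$.
\end{assumption}

The second condition is void under $\mathcal H_0$. If all $c_j\ne0$, which can be arranged by dropping the other groups, it holds whenever the hazard ratios between the groups are bounded, because $K\ge\min_jy_j/k$. The tests below do not use $\varepsilon$ or $B$.

\section{Asymptotic results}\label{sec:asy}
\subsection{Combination of step weights}
Set
\[
L=\log n,\qquad \Lambda=(\log L)^2,\qquad h=L^{-3},\qquad m=\lfloor (L-\Lambda)/h\rfloor,
\]
and $u_i=e^{-ih}/2$ for $i=1,\ldots,m$. Let $\widehat I_{1i}$ be the shortest initial interval $(0,t]$, and $\widehat I_{2i}$ the shortest terminal interval $[t,\infty)$, whose $\widehat v$-measure is at least $u_i\widehat V$. The corresponding step weights give vectors $\mbf Z_1,\mbf Z_2\in\R^m$ with entries
\[
Z_{\ell i}=U(\widehat I_{\ell i})/\widehat v(\widehat I_{\ell i})^{1/2},
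\]
which are set to zero if $\widehat V=0$. Both vectors have approximately the known correlation matrix
\[
\mbf R=\bigl(e^{-h|i-l|/2}\bigr)_{i,l=1,\ldots,m}.
\]
We combine them in
\begin{equation}\label{eq:Q}
Q_n=\frac{\mbf Z_1\trans\mbf R^{-2/3}\mbf Z_1+\mbf Z_2\trans\mbf R^{-2/3}\mbf Z_2-2\tr\mbf R^{1/3}}{2(\tr\mbf R^{2/3})^{1/2}} .
\end{equation}

The exponent has a simple heuristic explanation. If one coordinate of a normal vector $\mbf Z$ with covariance $\mbf R$ has mean $\delta^{1/2}$ and nothing is known about the other means, the expectation of $\mbf Z\trans\mbf R^{-p}\mbf Z$ is only guaranteed to rise by $\delta/(\mbf R^p)_{ii}\approx m\delta/\tr\mbf R^p$. Its null standard deviation is $(2\tr\mbf R^{2-2p})^{1/2}$. By H\"older's inequality,
\[
\tr\mbf R^{p}\,(\tr\mbf R^{2-2p})^{1/2}\ge(\tr\mbf R^{2/3})^{3/2},
\]
with equality at $p=2/3$. A similar duality between covering ellipsoids and trace criteria underlies optimal design theory (Kiefer, 1974).

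Since the hazards are unrestricted, an effect may hide between the grid points or at the edges of the grid. Two safeguards deal with this. Let $W(J)=|U(J)|/\{\widehat v(J)+1\}^{1/2}$ and define
\begin{equation}\label{eq:S}
S_n=\begin{cases}
\infty&\text{if }W(J)>5L^{1/8}\text{ for some initial or terminal interval }J,\\
\infty&\text{if }W(J)>5L^{9/8}\text{ for some interval }J,\\
Q_n&\text{otherwise.}
\end{cases}
\end{equation}
The factor $5$ plays no role in the proofs. Our test is $\phi_n=I\{S_n>z_\alpha\}$ for a fixed $\alpha\in(0,1)$.

\begin{theorem}\label{thm:null}
Under Assumption~\ref{ass:main} and $\mathcal H_0$, we have $P(S_n=Q_n)\to1$, and $S_n$ converges in distribution to $N(0,1)$. In particular, $E(\phi_n)\to\alpha$.
\end{theorem}

\subsection{Power and optimality}
The next two theorems are our main results. The first applies to local and non-local alternatives alike.

\begin{theorem}\label{thm:power}
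Under Assumption~\ref{ass:main},
\[
E(\phi_n)\ge\Phi\Bigl(\frac{\delta^*}{C_*\sqrt{\log n}}-z_\alpha\Bigr)-o(1).
\]
\end{theorem}

The bound cannot be improved near any null model with information of order $n$.

\begin{theorem}\label{thm:lower}
Let $P_n$ be any sequence of models satisfying $\mathcal H_0$ and $V\ge\varepsilon n$. Let $\psi_n$ be any tests with $\limsup E_{P_n}(\psi_n)\le\alpha$, and let $x>0$. Then there are models $P_n'$, with the same group sizes and censoring distributions as $P_n$, such that
\[
\delta^*(P_n')\ge xC_*\sqrt{\log n}\quad\text{for large }n,\qquad \limsup_{n\to\infty}E_{P_n'}(\psi_n)\le\Phi(x-z_\alpha).
\]
The hazards and the functions $y_j$ under $P_n'$ differ from those under $P_n$ by factors tending uniformly to one. For large $n$, $P_n'$ satisfies Assumption~\ref{ass:main} with $\varepsilon/2$ and any given $B$.
\end{theorem}

Thus $\Phi(x-z_\alpha)$ is the asymptotic maximin power against $\delta^*\ge xC_*\sqrt{\log n}$, and $\phi_n$ attains it for all $x$ at once.

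The result can be expressed in sample sizes, because $\delta^*$ is proportional to $n$ when the distributions and allocation ratios are held fixed. Suppose that the usual formula $\delta^*=(z_{\alpha/2}+z_\beta)^2$ prescribes $N$ subjects for power $1-\beta$ with the best monotone weight. As $N\to\infty$ within Assumption~\ref{ass:main}, the number of subjects needed in the worst case without knowledge of that weight is
\[
\{1+o(1)\}\,\frac{C_*(z_\alpha+z_\beta)}{(z_{\alpha/2}+z_\beta)^2}\,N\sqrt{\log N}.
\]
For $\alpha=5\%$ and a power of $80\%$, the leading term is about $1.12\,N\sqrt{\log N}$.

Theorem~\ref{thm:power} also gives a bound for every weight of bounded variation. If $w=w_1-w_2$ with bounded monotone $w_1$ and $w_2$, the triangle inequality shows that $\delta^*\ge\delta(w)\|w\|^2/(\|w_1\|+\|w_2\|)^2$.

\subsection{Hypotheses of higher rank}
Now consider the hypothesis $\mbf H(A_1,\ldots,A_k)\trans=\mbf 0$ for a non-zero contrast matrix $\mbf H$. Let $\mbf\mu(w)$ have entries $\int wK\dd A_j$, and let $\mbf\Sigma(w)$ be diagonal with entries $\int w^2K^2/y_j\dd A_j$. The benchmark is the best non-centrality parameter of a singly-weighted Wald-type statistic,
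\[
\delta^*_{\mbf H}=\sup_w\ \{\mbf H\mbf\mu(w)\}\trans\{\mbf H\mbf\Sigma(w)\mbf H\trans\}^+\mbf H\mbf\mu(w),
\]
where $w$ is bounded and monotone and $^+$ denotes the Moore--Penrose inverse. Here we require the groups to be comparable.

\begin{assumption}\label{ass:rank}
For all $j$ and $l$, we have $\mathrm dA_j\le B\dd A_l$ and $y_j\le By_l$ on $\{K>0\}$, and $\int K^2/y_j\dd A_j\ge\varepsilon n$.
\end{assumption}

\begin{corollary}\label{cor:rank}
For every $\eta\in(0,1)$ there is a finite set of $q$ contrasts in the row space of $\mbf H$, depending only on $\mbf H$, $B$ and $\eta$, with the following property. Under Assumption~\ref{ass:rank}, the Bonferroni combination of their tests has asymptotic level at most $\alpha$ and power at least
\[
\Phi\Bigl(\frac{(1-\eta)\delta^*_{\mbf H}}{C_*\sqrt{\log n}}-z_{\alpha/q}\Bigr)-o(1).
\]
Conversely, for null models satisfying Assumption~\ref{ass:rank}, Theorem~\ref{thm:lower} holds with $\delta^*_{\mbf H}$ in place of $\delta^*$, and the alternatives eventually satisfy Assumption~\ref{ass:rank} with $2B$ and $\varepsilon/2$.
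\end{corollary}

For $\alpha,\beta<1/2$, the value of $\delta^*_{\mbf H}/\sqrt{\log n}$ needed for power $1-\beta$ therefore lies asymptotically between $C_*(z_\alpha+z_\beta)$ and $C_*(z_{\alpha/q}+z_\beta)/(1-\eta)$. The ratio of these bounds tends to one if first $\min(\alpha,\beta)\to0$ and then $\eta\to0$. In this sense the constant does not depend on the rank.

\section{Permutation test}\label{sec:perm}
Following Neuhaus (1993) and Ditzhaus et al.\ (2020), we keep each observed time together with its censoring status and reassign the group labels uniformly at random. Let $S_n^\pi$ be the statistic \eqref{eq:S} for the relabelled data, with all intervals and safeguards recomputed. Let $\phi_n^\pi$ be the level-$\alpha$ permutation test that rejects for large $S_n$, randomized at the critical value. Like every such test, it has size exactly $\alpha$ if $F_1=\cdots=F_k$ and $G_1=\cdots=G_k$.

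\begin{theorem}\label{thm:perm}
Under Assumption~\ref{ass:main}, whether or not $\mathcal H_0$ holds,
\[
\sup_{t\in\R}|P(S_n^\pi\le t\mid\text{data})-\Phi(t)|\to0\quad\text{in probability}.
\]
Moreover, $E(\phi_n^\pi)\to\alpha$ under $\mathcal H_0$, and Theorem~\ref{thm:power} holds for $\phi_n^\pi$.
\end{theorem}

\section{Outlook}\label{sec:outlook}
The results are asymptotic in $\log n$. The grid and the safeguards were chosen to make the proofs transparent, and we make no claim about power at a given sample size. Theorem~\ref{thm:power} promises no more than the level when $\delta^*$ stays bounded. To keep root-$n$ power in a few preferred directions, one can run the test alongside the CASANOVA and divide the level between them.

Two mathematical questions are not settled here. For hypotheses of higher rank, Corollary~\ref{cor:rank} leaves a gap at fixed $\alpha$ and $\beta$. Also, the alternatives constructed for Theorem~\ref{thm:lower} have oscillating hazard ratios, so a smaller constant may be attainable when the shape of the true effect is restricted.

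\appendix
\section{Preliminaries}
The letters $C$ and $c$ denote positive constants that do not depend on $n$, and $n$ is always large. A quantity is called \emph{negligible} if it is $O_P(e^{-c\Lambda})$ for some $c>0$. It remains negligible after multiplication by any fixed power of $L$. We put
\[
\gamma=\frac1{2\pi}\int_\R(\omega^2+1/4)^{-2/3}\dd\omega=\frac{\Gamma(1/6)}{2^{2/3}\sqrt\pi\,\Gamma(2/3)},\qquad\text{so that}\quad C_*=2\gamma^{3/2}.
\]

\subsection{Information time}
For $s\ge t$ we have $K(s)\le\min\{K(t),y_j(s)\}$, and $\mathrm dA_j\le-\mathrm dy_j/y_j$. Hence
\begin{equation}\label{eq:tail}
v(t,\infty)\le k\int_0^\infty\min\{K(t),y\}^2y^{-2}\dd y=2kK(t).
\end{equation}
In particular, $V\ge\varepsilon n$ implies $n_j\ge\varepsilon n/(2k)$. Also $V\le\sum_j\int y_j\dd A_j\le n$. On $\{K>0\}$ let $r_j=Y_j/y_j$ and $\Psi=\widehat K/K-1$. Then
\[
U=M+\mu+D,\qquad M(J)=\sum_jc_j\int_J\frac{\widehat K}{Y_j}(\mathrm dN_j-Y_j\dd A_j),\qquad D(J)=\int_J\Psi\dd\mu .
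\]
The process $M(0,t]$ is a martingale with quadratic variation $\widehat v(0,t]$ (Andersen et al., 1993, Chapter~II).

Almost surely none of these measures charges an interval on which $v$ vanishes. We may therefore use $x=v(0,t]\in[0,V]$ as the time variable, which does not change $S_n$. Then $v$ is Lebesgue measure, and we write $|J|=v(J)$. By \eqref{eq:tail}, $K\ge(V-x)/(2k)$, so that
\begin{equation}\label{eq:root}
\int_JK^{-1/2}\dd v\le C|J|^{1/2}.
\end{equation}

We call a martingale $M$ on $[0,V]$, started at zero and with $cn\le V\le n$, \emph{regular} if it has at most $n$ jumps, each of size at most one, if its quadratic variation $\widehat v$ is the sum of its squared jumps, and if
\begin{equation}\label{eq:clock}
E\bigl|\widehat v(J)-|J|\bigr|\le C(|J|+1)^{1/2}\quad\text{for all deterministic intervals }J.
\end{equation}
Two conditions on the drift will be used:
\begin{align}
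|\mu(J)|&\le L^{6/5}(|J|+1)^{1/2}\quad\text{for all intervals }J,\label{eq:D1}\\
|\mu(J)|&\le L^{1/5}(|J|+1)^{1/2}\quad\text{for all initial and terminal intervals }J.\label{eq:D2}
\end{align}

\begin{lemma}\label{lem:model}
Let Assumption~\ref{ass:main} hold, and let $J$ be a deterministic interval.
\begin{enumerate}
\item[(a)] The martingale $M$ is regular.
\item[(b)] We have $E\int_J|\Psi|\,|\mathrm d\mu|\le C|J|^{1/2}$.
\item[(c)] If \eqref{eq:D1} holds and $|J|\ge1$, then $E|D(J)|\le CL^{6/5}|J|^{7/16}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The variable $1+\Psi$ is the harmonic mean of the $r_j$ with weights $p_j=K/y_j$. Hence $|\Psi|\le\max_j|r_j-1|$. Since $E(r_j-1)^2\le1/y_j$, we get $E|\Psi|\le K^{-1/2}$, and (b) follows from \eqref{eq:root}.

For (a), only \eqref{eq:clock} needs proof. Choose $t_0$ with $K(t_0)=1$. After $t_0$ the $v$-measure is at most $2k$, and
\[
\widehat v(t_0,\infty)\le k\sum_{y\ge1}\min\{\widehat K(t_0),y\}^2y^{-2}\le3k\widehat K(t_0),
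\]
which has bounded expectation. So we may assume that $K\ge1$ on $J$. There the binomial distribution gives
\[
E(r_j^{-2}I\{r_j>0\})\le6,\qquad E(r_j-1)^4\le4y_j^{-2},\qquad P(r_j=0)\le y_j^{-1}.
\]
By the Cauchy--Schwarz inequality, $E|(1+\Psi)^2r_j^{-1}I\{r_j>0\}-1|\le CK^{-1/2}$. The predictable variation is
\[
\langle M\rangle(J)=\sum_jc_j^2\int_J(1+\Psi)^2\,\frac{I\{r_j>0\}}{r_j}\,\frac{K^2}{y_j}\dd A_j ,
\]
so \eqref{eq:root} yields $E|\langle M\rangle(J)-|J||\le C|J|^{1/2}$. As the jumps are bounded by one, $E\{\widehat v(J)-\langle M\rangle(J)\}^2\le E\langle M\rangle(J)$. This proves \eqref{eq:clock}.

For (c), note that
\[
\Bigl|\Psi-\sum_jp_j(r_j-1)\Bigr|\le C\sum_j(r_j-1)^2 .
\]
This is Taylor's formula if $\max_j|r_j-1|\le1/2$, and it follows from $|\Psi|\le\max_j|r_j-1|$ otherwise. For original times $s<t$ put $d=1/K(t)-1/K(s)$. Then
\[
E\{r_j(t)-r_j(s)\}^2=1/y_j(t)-1/y_j(s)\le d,\qquad |p_j(t)-p_j(s)|\le dK(t)\le1 .
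\]
Consequently,
\begin{equation}\label{eq:Psi}
E|\Psi(t)-\Psi(s)|\le Cd^{1/2}+C/K(t).
\end{equation}
Let $\rho=|J|$. By (b), the part of $J$ within information distance $\rho^{7/8}$ of $V$ contributes at most $C\rho^{7/16}$. On the remainder, $1/K\le C\rho^{-7/8}$. Split it into at most $C\rho^{1/4}$ intervals on each of which $1/K$ increases by at most $\rho^{-9/8}$. On each piece, replace $\Psi$ by its value at the left endpoint. By \eqref{eq:Psi} and $|\mathrm d\mu|\le B\dd v$, the total expected error is at most $C\rho\cdot\rho^{-9/16}$. By \eqref{eq:D1}, the resulting sum has expected absolute value at most $C\rho^{1/4}\cdot\rho^{-7/16}\cdot L^{6/5}\rho^{1/2}$. These three bounds give (c).
\end{proof}

\subsection{Regular martingales}
We use two classical results. The first is the inequality
\begin{equation}\label{eq:BDG}
\{E\sup_x|M(x)|^q\}^{1/q}\le Cq\{E[M]_\infty^{q/2}\}^{1/q}\qquad(q\ge2)
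\end{equation}
for martingales started at zero, with an absolute constant $C$. It follows from Burkholder (1988) and Doob's inequality. The second is the Skorokhod representation (Hall and Heyde, 1980, Theorem~A.1). It realizes a discrete martingale whose increments $\zeta_r$ have finite fourth moments as a Brownian motion evaluated at increasing stopping times $\tau_r$, with $\tau_0=0$, in such a way that the $\tau_r-\tau_{r-1}-\zeta_r^2$ are martingale differences and $E(\tau_r-\tau_{r-1})^2\le CE\zeta_r^4$.

\begin{lemma}\label{lem:coupling}
Let $M$ be regular, and let $J_1,\ldots,J_p$ be disjoint deterministic intervals of the form $(a,b]$ with lengths at least $\lambda\ge1$. On an extension of the probability space there are independent standard normal variables $\xi_i$ with
\[
E\{M(J_i)/|J_i|^{1/2}-\xi_i\}^2\le Cp\lambda^{-1/2}\qquad(i=1,\ldots,p).
\]
\end{lemma}

\begin{proof}
Order the intervals from left to right and let $x_i$ be their right endpoints. Let $\widetilde M$ be the integral of $\sum_i|J_i|^{-1/2}1_{J_i}$ with respect to $M$. By \eqref{eq:clock},
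\[
E\bigl|[\widetilde M](x_i)-i\bigr|\le Cp\lambda^{-1/2},\qquad E\sum_x\{\Delta\widetilde M(x)\}^4\le Cp/\lambda .
\]
Take a partition containing all $x_i$, let $\zeta_r$ be the increments of $\widetilde M$ along it, and embed them in a Brownian motion $\mathbb B$. Let $\sigma_i$ be the stopping time belonging to $x_i$. It differs from the sum of the $\zeta_r^2$ up to $x_i$ by at most $C(\sum_rE\zeta_r^4)^{1/2}$ in $L^2$.

As the mesh tends to zero, the sums of the $\zeta_r^2$ and of the $\zeta_r^4$ converge in probability to the quadratic variation and to the sum of the fourth powers of the jumps. They also converge in $L^1$, since $\widetilde M$ has moments of all orders and Burkholder's square function inequality gives uniform integrability. So for a sufficiently fine partition,
\[
E\{\mathbb B(\sigma_i)-\mathbb B(i)\}^2=E|\sigma_i-i|\le Cp\lambda^{-1/2}.
\]
Put $\xi_i=\mathbb B(i)-\mathbb B(i-1)$. These variables are transferred to an extension of the original space through their conditional law given $M(J_1),\ldots,M(J_p)$.
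\end{proof}

\begin{lemma}\label{lem:guard}
Let $M$ be regular. With probability tending to one, the ratio $|M(J)|/\{\widehat v(J)+1\}^{1/2}$ is at most $L^{9/8}$ for all intervals $J$, and at most $L^{1/8}$ for all initial and terminal intervals $J$.
\end{lemma}

\begin{proof}
Let $\sigma_i$ be the first time at which $\widehat v(0,x]\ge i$, or $V$ if there is none, for $0\le i\le n+1$. For $i<l$ we have $\widehat v(\sigma_i,\sigma_l]\le l-i+1$. Apply \eqref{eq:BDG} with $q=3L$ and Markov's inequality. The oscillation of $M$ on $[\sigma_i,\sigma_l]$ then exceeds $CL(l-i+1)^{1/2}$ with probability at most $n^{-3}$. There are $O(n^2)$ pairs, and every $J$ lies in some $(\sigma_i,\sigma_l]$ with $l-i\le\widehat v(J)+2$. This proves the first claim.

Let $J_r$ be the terminal interval of length $\min(2^r,V)$, for $r_0\le r\le\lceil\log_2V\rceil$. By \eqref{eq:clock}, with probability at least $1-C2^{-r_0/2}$,
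\[
|J_r|/2\le\widehat v(J_r)\le2|J_r|\quad\text{for all these }r .
\]
Start $M$ at the left endpoint of $J_r$, stop it when its quadratic variation exceeds $2|J_r|$, and use \eqref{eq:BDG} with $q=32$. The probability that $\widehat v(J_r)\le2|J_r|$ while the oscillation on $J_r$ exceeds $L^{1/16}|J_r|^{1/2}$ is at most $CL^{-2}$. There are $O(L)$ values of $r$.

For a terminal interval $J$, take the smallest $r\ge r_0$ with $J\subset J_r$. Outside the exceptional events, either $r=r_0$ or $\widehat v(J)\ge|J_r|/4$. The ratio is therefore at most $(2^{r_0/2}+2)L^{1/16}$. Let $n\to\infty$ and then $r_0\to\infty$. The same argument applies to initial intervals.
\end{proof}

Put $\rho_i=u_iV$, $I_{1i}=(0,\rho_i]$ and $I_{2i}=(V-\rho_i,V]$. Define deterministic vectors $\mbf b_1,\mbf b_2\in\R^m$ by $b_{\ell i}=\mu(I_{\ell i})/\rho_i^{1/2}$.

\begin{lemma}\label{lem:expansion}
Suppose that Assumption~\ref{ass:main} and \eqref{eq:D1} hold, or that $U$ is itself a regular martingale, in which case we put $\mu=D=0$. Then there are independent vectors $\mbf\zeta_1,\mbf\zeta_2\sim N(\mbf0,\mbf R)$ such that the Euclidean norms of $\mbf Z_\ell-\mbf\zeta_\ell-\mbf b_\ell$ are negligible.
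\end{lemma}

\begin{proof}
We have $\rho_i\ge ce^{\Lambda}$ and $m\le L^4$. Fix $\ell$ and $i$, and let $I^\pm$ be the intervals of the same type as $I_{\ell i}$ with lengths $\rho_i\pm\rho_i^{3/4}$. By \eqref{eq:clock} and $u_iV^{1/2}\le\rho_i^{1/2}$, the three quantities $|\widehat v(I^\pm)-|I^\pm||$ and $u_i|\widehat V-V|$ are smaller than $\rho_i^{3/4}/2$, except with probability $C\rho_i^{-1/4}$. So, with probability tending to one and simultaneously in $\ell$ and $i$,
\[
I^-\subset\widehat I_{\ell i}\subset I^+,\qquad |\widehat v(\widehat I_{\ell i})/\rho_i-1|\le2\rho_i^{-1/4}.
\]
By Doob's inequality, Lemma~\ref{lem:model}(b) and \eqref{eq:D1}, the expected oscillation of $U$ on $I^+\setminus I^-$ is at most $CL^{6/5}\rho_i^{3/8}$. By Lemma~\ref{lem:model}(c), $E|D(I_{\ell i})|\le CL^{6/5}\rho_i^{7/16}$. It follows that
\[
\max_{\ell,i}\bigl|Z_{\ell i}-M(I_{\ell i})/\rho_i^{1/2}-b_{\ell i}\bigr|
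\]
is negligible. The intervals $I_{\ell i}$ are unions of $2m$ disjoint cells, each of length at least $che^{\Lambda}$. Apply Lemma~\ref{lem:coupling} to these cells. The Gaussian counterparts of $M(I_{\ell i})/\rho_i^{1/2}$ and $M(I_{\ell l})/\rho_l^{1/2}$ have covariance $\min(\rho_i,\rho_l)/(\rho_i\rho_l)^{1/2}=R_{il}$. The two vectors are independent because they use different cells.
\end{proof}

\subsection{The matrix inequality}
Let $\mathcal I=\{i:\Lambda/h\le i\le m-\Lambda/h\}$.

\begin{lemma}\label{lem:matrix}
The eigenvalues of $\mbf R$ lie in $[ch,C/h]$, and $\tr\mbf R^{2/3}=\{1+o(1)\}\gamma Lh^{-2/3}$. Moreover, uniformly in $i,l\in\mathcal I$,
\begin{equation}\label{eq:entry}
0\le(\mbf R^{2/3})_{il}\le\{1+o(1)\}\gamma h^{1/3}R_{il}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\varrho=e^{-h/2}$. The matrix $\mbf R$ is Toeplitz with symbol
\[
f(\theta)=\frac{1-\varrho^2}{1-2\varrho\cos\theta+\varrho^2}\in[ch,C/h],
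\]
which gives the eigenvalue bounds. We have $hf(h\omega)\to(\omega^2+1/4)^{-1}$, and $hf(h\omega)\le C(1+\omega^2)^{-1}$ for $|\omega|\le\pi/h$. By dominated convergence,
\begin{equation}\label{eq:symbol}
\frac1{2\pi}\int_{-\pi}^\pi f(\theta)^{2/3}\dd\theta=\{1+o(1)\}\gamma h^{1/3}.
\end{equation}
The matrix $(1-\varrho^2)\mbf R^{-1}$ is tridiagonal, with off-diagonal entries $-\varrho$ and diagonal $(1,1+\varrho^2,\ldots,1+\varrho^2,1)$. Thus $\mbf R^{-1}$ differs by a matrix of rank at most two from the circulant matrix with eigenvalues $1/f(2\pi r/m)$. By eigenvalue interlacing and the monotonicity of $f$ on $[0,\pi]$, $\tr\mbf R^{2/3}$ differs from $m$ times the left side of \eqref{eq:symbol} by at most $Ch^{-2/3}$. Since $mh\sim L$, the trace formula follows.

For \eqref{eq:entry} we use
\begin{equation}\label{eq:resolvent}
\mbf R^{2/3}=\frac{\sin(2\pi/3)}{\pi}\int_0^\infty s^{-2/3}(s\mbf I+\mbf R^{-1})^{-1}\dd s .
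\end{equation}
Fix $s>0$ and $l\in\mathcal I$. Let $\mbf P=s\mbf I+\mbf R^{-1}$, and let $\mbf g$ be the $l$th column of $\mbf P^{-1}$. The matrix $\mbf P$ is strictly diagonally dominant with positive diagonal and non-positive off-diagonal entries. Hence $\mbf P$ and its principal submatrices have entrywise non-negative inverses. The vector $(g_lR_{il}-g_i)_i$ vanishes at $i=l$, and its image under $\mbf P$ has entries $sg_lR_{il}\ge0$ for $i\ne l$. Therefore
\begin{equation}\label{eq:green}
0\le g_i\le g_lR_{il}\qquad(i=1,\ldots,m).
\end{equation}

It remains to evaluate $g_l$. The corresponding solution on $\mathbb Z$ is
\[
\bar g_i=\frac1{2\pi}\int_{-\pi}^\pi\frac{\cos\{(i-l)\theta\}}{s+1/f(\theta)}\dd\theta=\bar g_l\,\varrho_s^{|i-l|},
\]
where $\varrho_s\in(0,\varrho]$ solves $\varrho(\varrho_s+1/\varrho_s)=1+\varrho^2+s(1-\varrho^2)$. The entries $2,\ldots,m-1$ of $\mbf P(\mbf g-\bar{\mbf g})$ vanish. By diagonal dominance, $|g_i-\bar g_i|$ is largest at $i=1$ or $i=m$. Together with \eqref{eq:green}, this gives
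\[
|g_l-\bar g_l|\le\max(g_l,\bar g_l)\,\varrho^{\min(l-1,m-l)}\le2e^{-\Lambda/2}\max(g_l,\bar g_l).
\]
So $g_l=\{1+o(1)\}\bar g_l$, uniformly in $s$ and $l\in\mathcal I$. Insert this and \eqref{eq:green} into \eqref{eq:resolvent}. The resulting integral of $\bar g_l$ is the left side of \eqref{eq:symbol}, which proves \eqref{eq:entry}.
\end{proof}

\section{Proofs of Section~\ref{sec:asy}}
\subsection{Proof of Theorems~\ref{thm:null} and~\ref{thm:power}}
In the situation of Lemma~\ref{lem:expansion}, define
\[
\Delta_n=\frac{\sum_\ell\mbf b_\ell\trans\mbf R^{-2/3}\mbf b_\ell}{2(\tr\mbf R^{2/3})^{1/2}},
\]
and let $Q_n^0$ be the statistic \eqref{eq:Q} computed from $\mbf\zeta_1$ and $\mbf\zeta_2$. The norms of $\mbf R^{-2/3}$, $\mbf b_\ell$ and $\mbf\zeta_\ell$ are bounded in probability by powers of $L$. So replacing $\mbf Z_\ell$ by $\mbf\zeta_\ell+\mbf b_\ell$ changes $Q_n$ negligibly.

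By Lemma~\ref{lem:matrix}, the largest eigenvalue of $\mbf R$ satisfies $\lambda_{\max}^{2/3}/\tr\mbf R^{2/3}\le C/L$. Since $Q_n^0$ is a standardized weighted sum of independent $\chi_1^2$ variables, Lyapunov's theorem shows that it converges in distribution to $N(0,1)$. The cross term is centred and has variance
\[
\frac{\sum_\ell\mbf b_\ell\trans\mbf R^{-1/3}\mbf b_\ell}{\tr\mbf R^{2/3}}\le\frac{2\lambda_{\max}^{1/3}\Delta_n}{(\tr\mbf R^{2/3})^{1/2}}\le C\Delta_nL^{-1/2}.
\]
Thus
\begin{equation}\label{eq:Qexp}
Q_n=Q_n^0+\Delta_n+o_P(1+\Delta_n).
\end{equation}
Under $\mathcal H_0$ we have $U=M$ and $\Delta_n=0$. Theorem~\ref{thm:null} follows from \eqref{eq:Qexp} and Lemma~\ref{lem:guard}. Note that this argument applies whenever $U$ is a regular martingale.

For Theorem~\ref{thm:power} we compare $\Delta_n$ with the benchmark.

\begin{lemma}\label{lem:oracle}
Under Assumption~\ref{ass:main}, \eqref{eq:D1} and \eqref{eq:D2},
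\[
\Bigl(\frac{\delta^*}{C_*L^{1/2}}\Bigr)^{1/2}\le\{1+o(1)\}\Delta_n^{1/2}+o(1).
\]
\end{lemma}

\begin{proof}
We work in information time. Since $\delta(w)=\delta(-w)$, it suffices to consider non-increasing $w$ with $\|w\|=1$. Its positive part is a mixture of steps: almost everywhere,
\[
w^+=\int x^{-1/2}1_{(0,x]}\,a(\mathrm dx)
\]
for a non-negative measure $a$ on $(0,V]$. With $b(x)=\mu(0,x]/x^{1/2}$,
\[
\int w^+\dd\mu=\int b\dd a,\qquad\|w^+\|^2=\iint e^{-|\log x-\log x'|/2}\,a(\mathrm dx)\,a(\mathrm dx').
\]
The kernel is positive, and it is at least $e^{-1/2}$ within an interval of logarithmic length one. By the Cauchy--Schwarz inequality, a union of $p$ such intervals has $a$-measure at most $2p^{1/2}$.

Let $\mathcal X=\bigcup_{i\in\mathcal I}(\rho_ie^{-h},\rho_i]$. We split $\int b\dd a$ into three parts.

On $(0,1]$ we have $|b(x)|\le Bx^{1/2}$. Summing over the intervals $(e^{-j-1},e^{-j}]$ shows that this part is bounded.

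The set $(1,V]\setminus\mathcal X$ consists of two intervals of logarithmic length $O(\Lambda)$, on which $|b|\le2L^{1/5}$ by \eqref{eq:D2}. This part is $O(\Lambda^{1/2}L^{1/5})$.

On $\mathcal X$, put $a_i=a(\rho_ie^{-h},\rho_i]$ for $i\in\mathcal I$, and put $a_i=0$ for the other indices. By \eqref{eq:D1} and $h\rho_i\ge1$, we have $|b(x)-b_{1i}|\le CL^{6/5}h^{1/2}$ on the $i$th interval. As $\sum_ia_i\le CL^{1/2}$, this part equals $\mbf a\trans\mbf b_1+O(L^{1/5})$.

Because all $a_i$ are non-negative, $\mbf a\trans\mbf R\mbf a\le e^{h}\|w^+\|^2$, and \eqref{eq:entry} gives
\[
\mbf a\trans\mbf R^{2/3}\mbf a\le\{1+o(1)\}\gamma h^{1/3}\|w^+\|^2 .
\]
Using $(\mbf a\trans\mbf b_1)^2\le(\mbf a\trans\mbf R^{2/3}\mbf a)(\mbf b_1\trans\mbf R^{-2/3}\mbf b_1)$, we obtain, uniformly in $w$,
\[
\Bigl|\int w^+\dd\mu\Bigr|\le\{1+o(1)\}\|w^+\|\bigl(\gamma h^{1/3}\mbf b_1\trans\mbf R^{-2/3}\mbf b_1\bigr)^{1/2}+o(L^{1/4}).
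\]
The reflection $x\mapsto V-x$ gives the same bound for $w^-$ and $\mbf b_2$. Since $\|w^+\|^2+\|w^-\|^2=1$,
\[
(\delta^*)^{1/2}\le\{1+o(1)\}\bigl\{2\gamma h^{1/3}(\tr\mbf R^{2/3})^{1/2}\Delta_n\bigr\}^{1/2}+o(L^{1/4}).
\]
Finally, $2\gamma h^{1/3}(\tr\mbf R^{2/3})^{1/2}\sim2\gamma^{3/2}L^{1/2}=C_*L^{1/2}$.
\end{proof}

It suffices to prove Theorem~\ref{thm:power} along subsequences on which each of \eqref{eq:D1} and \eqref{eq:D2} either always holds or always fails. Suppose first that one of them fails, at deterministic intervals $J=J_n$. By Lemma~\ref{lem:model}(a) and (b),
\[
U(J)-\mu(J)=O_P\{(|J|+1)^{1/2}\},\qquad\widehat v(J)+1=O_P(|J|+1).
\]
Since $6/5>9/8$ and $1/5>1/8$, the corresponding safeguard gives $P(S_n=\infty)\to1$.

Suppose now that both hold. Pass to a further subsequence on which $\delta^*/(C_*L^{1/2})\to x$ and $\Delta_n\to\Delta$ in $[0,\infty]$. By Lemma~\ref{lem:oracle}, $\Delta\ge x$. By \eqref{eq:Qexp} and $S_n\ge Q_n$, for every $t\in\R$,
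\begin{equation}\label{eq:anyt}
\liminf P(S_n>t)\ge\Phi(\Delta-t)\ge\Phi(x-t).
\end{equation}
Taking $t=z_\alpha$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We divide logarithmic information time into long blocks and hide one perturbation at a random position in each of them. The first step is to construct a single block. Inner products refer to Lebesgue measure.

\begin{lemma}\label{lem:block}
Let $\eta\in(0,1)$. For every sufficiently large $\Theta$ there are an integer $\nu$, points $\theta_1,\ldots,\theta_\nu\in[\Theta^{1/2},\Theta-\Theta^{1/2}]$ and step functions $f_1,\ldots,f_\nu$ on $(1,e^\Theta]$ such that
\[
\int f_r=0,\qquad\sum_rf_r=0,\qquad e^{-\theta_r/2}\int_1^{e^{\theta_r}}f_r\ge1-\eta,
\]
and
\[
s^2:=\nu^{-2}\sum_{r,r'}\langle f_r,f_{r'}\rangle^2\le\frac{1+\eta}{\gamma^3\Theta}.
\]
\end{lemma}

\begin{proof}
For a real, smooth and compactly supported function $\varphi$ with $\varphi(0)=1$, let $\chi$ be the autocorrelation function of $\varphi'+\varphi/2$. By Plancherel's theorem,
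\[
\int\chi^2=\frac1{2\pi}\int(\omega^2+1/4)^2|\widehat\varphi(\omega)|^4\dd\omega .
\]
The function $\gamma^{-1}(\omega^2+1/4)^{-2/3}$ has integral $2\pi$, and inserting it for $\widehat\varphi$ gives the value $\gamma^{-3}$. Truncate it smoothly and symmetrically, and renormalize. By dominated convergence, this yields real Schwartz functions with $\varphi(0)=1$ and values arbitrarily close to $\gamma^{-3}$. Cutting these off approximates them in the Schwartz topology. We can therefore fix a compactly supported $\varphi$ with $\varphi(0)=1$ and $\int\chi^2\le(1+\eta/2)\gamma^{-3}$.

Take the $\theta_r$ equally spaced in $[\Theta^{1/2},\Theta-\Theta^{1/2}]$, and let $\widetilde f_r$ be the derivative of $u\mapsto u^{1/2}\varphi(\log u-\theta_r)$. For large $\Theta$ it is supported in $(1,e^\Theta)$, and
\[
\int\widetilde f_r=0,\qquad e^{-\theta_r/2}\int_1^{e^{\theta_r}}\widetilde f_{r'}=\varphi(\theta_r-\theta_{r'}),\qquad\langle\widetilde f_r,\widetilde f_{r'}\rangle=\chi(\theta_r-\theta_{r'}).
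\]
As $\nu\to\infty$, the average of $\chi(\theta_r-\theta_{r'})^2$ has a limit not exceeding $\int\chi^2/(\Theta-2\Theta^{1/2})$. Also, $\nu^{-1}\sum_{r'}|\varphi(\theta_r-\theta_{r'})|\le C/\Theta$ for all $r$ when $\nu$ is large.

Now subtract $\nu^{-1}\sum_{r'}\widetilde f_{r'}$ from each $\widetilde f_r$. Then average the result over each interval between consecutive points of $\{1,e^{\theta_1},\ldots,e^{\theta_\nu},e^\Theta\}$, and call the outcome $f_r$. The averaging preserves the integrals up to these points, so the first three properties hold for large $\Theta$. The number $s$ is the Hilbert--Schmidt norm of the positive operator $\nu^{-1}\sum_rf_r\otimes f_r$. Centring decreases such an operator in the positive semi-definite order, and averaging compresses it by an orthogonal projection. Neither step increases the norm, which gives the last property.
\end{proof}

\emph{The prior.} Fix $\eta$, and choose $\Theta$ in Lemma~\ref{lem:block} so large that also $1+2\sum_{j\ge1}\exp(-j\Theta^{1/2})\le(1-\eta)^{-1}$. Constants may now depend on these choices. Information time and all quantities without a superscript refer to $P_n$.

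Consider all blocks $(\sigma,\sigma e^\Theta]\subset(0,V/2]$ with $\sigma=e^{\Lambda+j\Theta}$, $j=0,1,\ldots$, together with their reflections under $u\mapsto V-u$. Their total number is $p\sim2L/\Theta$. On the $i$th block define $f_{ir}(u)=\sigma^{-1/2}f_r(u/\sigma)$, or $f_{ir}(u)=-\sigma^{-1/2}f_r\{(V-u)/\sigma\}$ if the block is a reflected one. Draw $r(1),\ldots,r(p)$ independently and uniformly from $\{1,\ldots,\nu\}$, and put
\[
g=a\sum_{i=1}^pf_{i,r(i)},\qquad a^2=\frac{xC_*L^{1/2}}{(1-\eta)^4p}.
\]
Then $\sup|g|\le Ce^{-\Lambda/2}$ and $\|g\|^2\le CL^{1/2}$. Let $P_n^g$ be the model with unchanged censoring and with hazards
\[
\mathrm dA_j^g=(1+gc_jK/y_j)\dd A_j .
\]
Since $g$ vanishes after information time $V-e^\Lambda$, the perturbation is confined to a bounded time interval on which $K>0$. Hence the $A_j^g$ belong to continuous distribution functions.

\emph{The benchmark.} By \eqref{eq:tail}, uniformly in time,
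\[
|\log(y_j^g/y_j)|\le C\int\frac{|g|}K\dd v\le C\int_0^{V-e^\Lambda}\frac{|g(u)|}{V-u}\dd u\le C\|g\|e^{-\Lambda/2}.
\]
So $K^g/K-1$ and $\mathrm dv^g/\mathrm dv-1$ are uniformly negligible. As $P_n$ satisfies $\mathcal H_0$, we have $\mathrm d\mu^g=(K^g/K)g\dd v$. Thus every $P_n^g$ has the properties stated in the last two sentences of the theorem.

For the $i$th block let $x_i=\sigma e^{\theta_{r(i)}}$, and take the step $x_i^{-1/2}1_{(0,x_i]}$, or $-x_i^{-1/2}1_{(V-x_i,V]}$ if the block is a reflected one. The sum $w$ of these $p$ steps is non-increasing. As $g$ integrates to zero over each block, $\int wg\dd v\ge pa(1-\eta)$. Steps from different halves are orthogonal. Within one half, consecutive values of $\log x_i$ differ by at least $2\Theta^{1/2}$. Hence $\|w\|^2\le p/(1-\eta)$. For large $n$ and every $g$ in the support of the prior, it follows that
\[
\delta^*(P_n^g)\ge\{1+o(1)\}pa^2(1-\eta)^3\ge xC_*L^{1/2}.
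\]

\emph{The likelihood ratio.} Under $P_n$ consider the martingale
\[
M^0(J)=\sum_jc_j\int_J\frac K{y_j}(\mathrm dN_j-Y_j\dd A_j).
\]
Its jumps are bounded by one, and $\langle M^0\rangle(J)=\sum_jc_j^2\int_Jr_jK^2/y_j\dd A_j$. Since $E|r_j-1|\le K^{-1/2}$, it is regular by \eqref{eq:root} and the last step in the proof of Lemma~\ref{lem:model}(a). The likelihood of right-censored data gives
\[
\log\frac{\mathrm dP_n^g}{\mathrm dP_n}=\int g\dd M^0+\sum\{\log(1+g\Delta M^0)-g\Delta M^0\},
\]
where the sum runs over the jumps. If $r(i)=r$, the $i$th block contributes
\[
a\int f_{ir}\dd M^0-\frac{a^2}2\{1+O(e^{-\Lambda/2})\}\int f_{ir}^2\dd[M^0].
\]
The functions $f_{ir}$ are constant on $O(L)$ cells, each of length at least $ce^\Lambda$. By Lemma~\ref{lem:coupling} and \eqref{eq:clock}, this contribution equals $a\langle f_r,\xi_i\rangle-a^2\langle f_r,f_r\rangle/2$, up to an error that is negligible uniformly in $i$ and $r$. Here $\xi_1,\ldots,\xi_p$ are independent standard normal vectors in the fixed finite-dimensional space of step functions used in Lemma~\ref{lem:block}.

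Let $\bar P_n$ be the mixture of the $P_n^g$. Since the prior is a product, so is the likelihood ratio, and
\[
\log\frac{\mathrm d\bar P_n}{\mathrm dP_n}=\sum_{i=1}^p\log(1+X_i)+o_P(1),\qquad X_i=\frac1\nu\sum_re^{a\langle f_r,\xi_i\rangle-a^2\langle f_r,f_r\rangle/2}-1 .
\]
The $X_i$ are independent, identically distributed and centred. Because $\sum_rf_r=0$, their Taylor expansion in $a$ has no linear term. Hence $E(X_i^4)=O(a^8)$ and
\[
E(X_i^2)=\nu^{-2}\sum_{r,r'}\bigl(e^{a^2\langle f_r,f_{r'}\rangle}-1\bigr)=a^4s^2/2+O(a^6).
\]
Using $C_*^2=4\gamma^3$, we find
\[
pE(X_1^2)\to\tau^2:=\frac{x^2C_*^2\Theta s^2}{4(1-\eta)^8}\le\frac{1+\eta}{(1-\eta)^8}\,x^2,\qquad pE(X_1^4)\to0 .
\]
Therefore $\sum_iX_i\to N(0,\tau^2)$ in distribution, while $\sum_iX_i^2\to\tau^2$ and $\max_i|X_i|\to0$ in probability. So the log-likelihood ratio converges in distribution to $N(-\tau^2/2,\tau^2)$. By Le Cam's first and third lemmas and the Neyman--Pearson lemma,
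\[
\limsup E_{\bar P_n}(\psi_n)\le\Phi(\tau-z_\alpha).
\]
For each $n$, the power at some $P_n^g$ is no larger than this average. Letting $\eta$ tend to zero sufficiently slowly with $n$ gives the required sequence $P_n'$.\qed

\subsection{Proof of Corollary~\ref{cor:rank}}
Under Assumption~\ref{ass:rank} we have $K\ge y_j/(kB)$ for all $j$ on $\{K>0\}$. So every normalized contrast satisfies Assumption~\ref{ass:main}, with $k^2B^2$ in place of $B$. Fix $w$ with $\mbf\Sigma=\mbf\Sigma(w)\ne\mbf0$. Then $\mbf\Sigma$ is positive definite with condition number at most $B^2$.

Equip $\R^k$ with the inner product given by $\mbf\Sigma$, and let $\mbf c_0$ be the projection of $\mbf\Sigma^{-1}\mbf\mu(w)$ onto the row space of $\mbf H$. The Wald-type non-centrality parameter is $\mbf c_0\trans\mbf\Sigma\mbf c_0$. For $\mbf c$ in the row space, the parameter $\delta(w)=\{\mbf c\trans\mbf\mu(w)\}^2/\mbf c\trans\mbf\Sigma\mbf c$ equals this number times the squared cosine of the angle between $\mbf c$ and $\mbf c_0$.

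Take a Euclidean $(\eta^{1/2}/B)$-net of the unit sphere of the row space, and rescale its elements so that $\max_j|c_j|=1$. One of them has squared cosine at least $1-\eta$. As the net is finite, one of its contrasts has $\delta^*\ge(1-\eta)\delta^*_{\mbf H}$. Theorems~\ref{thm:null} and~\ref{thm:power} at level $\alpha/q$ give the first assertion. For the second, apply Theorem~\ref{thm:lower} to any normalized contrast in the row space and use $\delta^*_{\mbf H}\ge\delta^*$.\qed

\section{Proof of Theorem~\ref{thm:perm}}
Let $d$ be the number of uncensored observations. Since $d\ge\widehat V$, \eqref{eq:clock} gives $P(d\ge\varepsilon n/2)\to1$. Fix any sequence of data sets with distinct times and $d\ge\varepsilon n/2$. By \eqref{eq:tail}, the proportions $\kappa_j=n_j/n$ are bounded away from zero.

Reveal the permuted labels in the order of the observed times. Consider an event with $Y$ subjects at risk, and let $\mbf p=(Y_1^\pi,\ldots,Y_k^\pi)\trans/Y$. Given all earlier labels, the event receives label $j$ with probability $p_j$. The jump of $U^\pi$ is then $c_j\widehat K^\pi/Y_j^\pi$. It is bounded by one, and its conditional mean is zero because $\sum_jc_j=0$. Its conditional variance is
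\[
\lambda(\mbf p)=\Bigl(\sum_j\frac1{p_j}\Bigr)^{-2}\sum_j\frac{c_j^2}{p_j},
\]
with $\lambda(\mbf p)=0$ if some $p_j=0$. The function $\lambda$ is bounded by one on the simplex, and it is smooth and positive in the interior. Hence $c\le\lambda(\mbf\kappa)\le1$ and $|\lambda(\mbf p)-\lambda(\mbf\kappa)|\le C\sum_j|p_j-\kappa_j|$.

The $Y_j^\pi$ are hypergeometric, and $Y\ge r$ at the $r$th event from the end. At that event, therefore, $E|\lambda(\mbf p)-\lambda(\mbf\kappa)|\le Cr^{-1/2}$. Over any $l$ consecutive events these errors add up to at most $Cl^{1/2}$. The squared jumps minus their conditional variances are bounded martingale differences, so their sum over these events also has expected absolute value at most $Cl^{1/2}$.

Now place the $i$th event at time $i\lambda(\mbf\kappa)$, which does not change $S_n^\pi$. We have shown that $U^\pi$ is a regular martingale on $[0,d\lambda(\mbf\kappa)]$, with constants that do not depend on the data. By the proof of Theorem~\ref{thm:null}, $S_n^\pi$ converges in distribution to $N(0,1)$ along every such sequence of data sets. This proves the first assertion.

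It follows that the permutation critical value converges in probability to $z_\alpha$. The statement on the level is then a consequence of Theorem~\ref{thm:null}. For the power, recall from the proof of Theorem~\ref{thm:power} that along subsequences either $P(S_n=\infty)\to1$ or \eqref{eq:anyt} holds, and let $t$ decrease to $z_\alpha$.\qed

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\noindent\hspace*{-1.5em}Andersen, P.~K., \O.~Borgan, R.~D. Gill and N.~Keiding (1993). \emph{Statistical Models Based on Counting Processes}. Springer.

Brendel, M., A.~Janssen, C.-D. Mayer and M.~Pauly (2014). Weighted logrank permutation tests for randomly right censored life science data. \emph{Scand. J. Statist.} 41, 742--761.

Brunner, E., H.~Dette and A.~Munk (1997). Box-type approximations in nonparametric factorial designs. \emph{J. Amer. Statist. Assoc.} 92, 1494--1502.

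Burkholder, D.~L. (1988). Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque} 157--158, 75--94.

Comminges, L. and A.~Dalalyan (2013). Minimax testing of a composite null hypothesis defined via a quadratic functional in the model of regression. \emph{Electron. J. Stat.} 7, 146--190.

Ditzhaus, M., T.~Fern\'andez and N.~Rivera (2022). A multiple kernel testing procedure for non-proportional hazards in factorial designs. arXiv:2206.07239.

Ditzhaus, M. and S.~Friedrich (2020). More powerful logrank permutation tests for two-sample survival data. \emph{J. Stat. Comput. Simul.} 90, 2209--2227.

Ditzhaus, M., A.~Janssen and M.~Pauly (2020). Permutation inference in factorial survival designs with the CASANOVA. arXiv:2004.10818.

Ditzhaus, M. and M.~Pauly (2019). Wild bootstrap logrank tests with broader power functions for testing superiority. \emph{Comput. Statist. Data Anal.} 136, 1--11.

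Ermakov, M.~S. (1990). Minimax detection of a signal in a Gaussian white noise. \emph{Theory Probab. Appl.} 35, 667--679.

Fern\'andez, T. and N.~Rivera (2021). A reproducing kernel Hilbert space log-rank test for the two-sample problem. \emph{Scand. J. Statist.} 48, 1384--1432.

Gastwirth, J.~L. (1985). The use of maximin efficiency robust tests in combining contingency tables and survival analysis. \emph{J. Amer. Statist. Assoc.} 80, 380--384.

Hall, P. and C.~C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Ingster, Yu.~I. and I.~A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Jacobs, I.~J. et al. (2016). Ovarian cancer screening and mortality in the UK Collaborative Trial of Ovarian Cancer Screening (UKCTOCS): a randomised controlled trial. \emph{Lancet} 387, 945--956.

Janssen, A. (2000). Global power functions of goodness of fit tests. \emph{Ann. Statist.} 28, 239--253.

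Kiefer, J. (1974). General equivalence theory for optimum designs (approximate theory). \emph{Ann. Statist.} 2, 849--879.

Kosorok, M.~R. and C.-Y. Lin (1999). The versatility of function-indexed weighted log-rank statistics. \emph{J. Amer. Statist. Assoc.} 94, 320--332.

Lin, R.~S. et al. (2020). Alternative analysis methods for time to event endpoints under nonproportional hazards: a comparative analysis. \emph{Stat. Biopharm. Res.} 12, 187--198.

Neuhaus, G. (1993). Conditional rank tests for the two-sample problem under random censorship. \emph{Ann. Statist.} 21, 1760--1779.

Wei, Y., M.~J. Wainwright and A.~Guntuboyina (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. \emph{Ann. Statist.} 47, 994--1024.

\endgroup
\end{document}
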